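# Reduction of Multi-Layered Networks to Three Layers and Its Exact Cost — A Composition Theorem for Bell-shaped Ridge Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Murata bounded the error of a three-layered network with bell-shaped units by the absolute integral of a transform of the target function. We ask how this quantity behaves when the target is itself a network with more layers. We show that a network of any depth on $R^m$, with bell-shaped units in its first hidden layer and smooth bounded units in the others, is exactly an integral of bell-shaped ridge functions. The total weight of the integral is $O(P^m)$, where $P$ is the largest path weight of a hidden unit. The bound holds on the whole space and involves neither the widths nor the input weights. The exponent $m$ is optimal, and the statement is false for a sigmoidal first layer. We also show that the critical smoothness for composition is $m$ derivatives, and that bounds uniform in $m$ hold exactly for entire functions.

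## 1 Overview

A three-layered network, that is, a network with one hidden layer, approximates a function with mean square error $O(1/n)$ using $n$ units whenever the function is an integral of bounded units with finite total weight (Jones [8], Barron [2]). Murata [13] constructed such integrals for bell-shaped activation functions by a transform now called the ridgelet transform. His total weight $C_T$ is unusual in two respects. It concerns all of $R^m$, and it charges nothing for the size of the input weights.

Later work indicates that additional layers lead out of classes of this kind. For rectified linear units, Ongie, Willett, Soudry and Srebro [15] found a network with two hidden layers and infinite three-layered norm, and E and Wojtowytsch [6] described general obstructions. Nakhleh and Nowak [14] study variation spaces of every depth. Maiale [9] recently separated one and two hidden layers on Hölder classes.

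In the other direction, Bietti and Bach [3] showed that depth does not change the function space in the kernel regime. Barron [2] noted that his Fourier class is stable under products and suitable power series. Venturi, Jelassi, Ozuch and Bruna [16] approximated deep networks by shallow ones when the domain and all weights are bounded. On a bounded domain one can also apply a Sobolev embedding [10] to a smooth deep network, but the resulting bound grows with the diameter and with the input weights.

This paper asks whether additional layers lead out of Murata's class. They do not, and the cost of removing them can be determined up to a constant.

First, we observe that the class is a Banach algebra, with a constant independent of $m$. For $m=1$ it is essentially Meyer's bump algebra [12], a Besov space, and composition in Besov spaces has a large literature [4]. For $m\ge2$ the units are concentrated on slabs of arbitrary widths and directions, and that theory does not apply.

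Next, we prove the main result: a deep network has norm $O(P^m)$, and this order is attained. The algebra property alone treats only analytic activation functions, and for $\cos f$ it gives a bound exponential in the norm of $f$.

Finally, we ask which functions can be composed with every member of the class. This is the counterpart of a question answered for Fourier algebras by Helson, Kahane, Katznelson and Rudin [7].

## 2 An Algebra of Ridge Functions

Fix a bell-shaped function $\phi$. We use only the properties

$$0\le\phi\le\phi(0)=1,\qquad \phi,\phi',\phi''\in L^1(R).$$

Examples are the Gaussian, a normalized difference of two shifted logistic functions, and $\omega(z)=1/\cosh z$.

**Definition 1** The class $\mathcal A_m$ consists of the functions

$$f(x)=\int_{R^{m+1}}\phi(a\cdot x-b)\,d\nu(a,b),\qquad x\in R^m,\tag{1}$$

where $\nu$ is a finite complex measure. The norm $\|f\|$ is the infimum of the total variations of such $\nu$. It is $\infty$ if there is none.

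This is a Banach space of continuous functions, with $\sup|f|\le\|f\|$ and $\|1\|=1$. For real $f$ we may take $\nu$ real. For every affine map $\Lambda:R^m\to R^{m'}$,

$$\|h\circ\Lambda\|\le\|h\|,\tag{2}$$

because a unit composed with $\Lambda$ is again a unit.

Put $\mathcal Rg(a,b)=\int\phi(a\cdot x-b)g(x)\,dx$.

**Lemma 1** *For continuous $f$,*

$$\|f\|=\sup\Big\{\Big|\int fg\Big|:\ g\in C_c(R^m),\ \sup|\mathcal Rg|\le1\Big\}.$$

A countable set of $g$ suffices, so the norm is measurable along measurable families. We shall use two consequences for continuous $f$. If $f_n\to f$ pointwise and boundedly, then $\|f\|\le\liminf\|f_n\|$. If $f=\int f_\tau\,d\tau$, then $\|f\|\le\int\|f_\tau\|\,d\tau$.

We now recall Murata's transform. Write $\hat\phi(\xi)=\int\phi(z)e^{-\mathrm i\xi z}dz$. Choose a real decomposing kernel $\phi_d$ with

$$\hat\phi_d\in C_c^\infty(R\setminus\{0\}),\qquad(2\pi)^{m-1}\int\overline{\hat\phi_d(\xi)}\,\hat\phi(\xi)|\xi|^{-m}d\xi=1.$$

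This is possible because $\hat\phi(0)>0$. For $f\in L^1(R^m)$ let

$$T(a,b)=\int\phi_d(a\cdot x-b)f(x)\,dx,\qquad C_T=\int|T|\,da\,db.$$

The inversion theorem [13, Theorem 1] states that $\int T(a,b)\phi(a\cdot x-b)e^{-\varepsilon|a|^2}da\,db$ tends to $f$ in $L^1$ as $\varepsilon\to0$.

**Lemma 2** *For continuous $f\in L^1(R^m)$, with $C$ independent of $f$,*

$$\|f\|\le C_T\le C\|f\|,\qquad \|f\|\le C\sum_{|\beta|\le m+1}\|\partial^\beta f\|_{L^1}.$$

Both lemmas are proved in appendix A. Lemma 2 is a variant of [13, Theorem 3] and of Candès's coefficient descriptions of ridgelet spaces [5]. It identifies the integrable members of $\mathcal A_m$ with the continuous functions having finite $C_T$.

By Lemma 2 with $m=1$, each of $\phi$ and $\omega$ has finite norm with respect to the other. By (2), they define equivalent norms on $\mathcal A_m$, with constants independent of $m$.

**Theorem 1** *There is $C_0\ge1$, depending only on $\phi$, such that $\|fg\|\le C_0\|f\|\,\|g\|$ in every dimension.*

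*Proof.* We may take $\phi=\omega$. By Lemma 2, $h(y_1,y_2)=\omega(y_1)\omega(y_2)$ belongs to $\mathcal A_2$. The product of any two units is $h\circ\Lambda$ for an affine $\Lambda$, so its norm is at most $\|h\|$. Integrate against the product of the two representing measures. ∎

## 3 Application to Multi-layered Networks

### 3.1 Reduction to Three Layers

**Definition 2** A *unit of level 1* is a real function of norm at most 1, for example $\phi(a\cdot x-b)$. Its *path weight* is 1. A *unit of level $l+1$* is a function

$$N=F\Big(\sum_j\theta_jN_j+b\Big),$$

where the sum is finite, the $N_j$ are units of level at most $l$, and $F,\theta_j,b$ are real. Its path weight is $P(N)=\sum_j|\theta_j|P(N_j)$. A *network with $L$ hidden layers* is a finite sum $f=\sum_ic_iN_i$ of units of level at most $L$. We denote by $P\ge1$ the largest path weight of any unit used in its construction.

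If $\sum_j|\theta_j|\le t$ at every unit and $t\ge1$, then $P\le t^{L-1}$. The thresholds and the input weights $a$ do not enter $P$.

**Theorem 2** *Suppose that each activation function $F$ above level 1 is of class $C^{5m}$, with $|F^{(k)}|\le B$ for $0\le k\le5m$. Then $f\in\mathcal A_m$ and*

$$\|f\|\le C\,P^m\sum_i|c_i|,\tag{3}$$

*where $C$ depends only on $m,L,B$ and $\phi$.*

The proof is in appendix B. It decomposes $f$ into slabs of total weight $O(P)$. Along each slab it finds an object of the same kind in $m-1$ variables, so each dimension costs one factor $P$.

By Lemma 2, Murata's $C_T$ satisfies (3) when $f$ is integrable. In general, Theorem 1 and (2) give the same bound for the transform of $\chi(x/Y)f(x)$, where $\chi$ is a fixed smooth cutoff, uniformly in $Y>0$.

### 3.2 Approximation Bounds

**Corollary** *Under the assumptions of Theorem 2, let $\sum|c_i|\le1$. For every $n$ there is a three-layered network $g_n$ with $n$ bell-shaped units, whose output weights have a common absolute value, such that*

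$$\sup_{x\in R^m}|f(x)-g_n(x)|\le\frac{CP^m}{\sqrt n}.$$

*In particular, this one network has mean square error at most $C^2P^{2m}/n$ for every input distribution.*

*Proof.* We follow Barron [1]. Take a real measure $\nu$ given by Theorem 2. Sample $n$ units from the normalization of $|\nu|$, and attach to them the signs of $\nu$. We have

$$\phi(a\cdot x-b)=\int\phi'(t)\,1[a\cdot x-b>t]\,dt.$$

Hence the uniform error is at most $2\|\phi'\|_{L^1}|\nu|(R^{m+1})$ times the largest deviation of an empirical frequency from its probability, over half-spaces of $R^{m+1}$ intersected with the positive or the negative set of $\nu$. For a class of VC dimension $V$, the expected largest deviation is at most $C\sqrt{V/n}$ [17, §8.3]. Each of our two classes has $V\le m+2$. ∎

### 3.3 Optimality of the Reduction

The exponent $m$ counts the crossings of thin slabs. Put

$$f_{n,\varepsilon}(x)=\sum_{l=1}^m\sum_{i=1}^n\phi\big(\varepsilon^{-i}(x_l-i)\big),\qquad \Delta_c^mF(b)=\sum_{k=0}^m(-1)^{m-k}\binom mkF(b+kc).$$

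**Lemma 3** *Let $F$ be continuous, and let $h_\varepsilon$ be any functions equal to $F(b+cf_{n,\varepsilon})$ on $[0,n+1]^m$. Then*

$$\liminf_{\varepsilon\to0}\|h_\varepsilon\|\ge(n/2)^m\,|\Delta_c^mF(b)|.$$

See appendix C for the proof. If $F\in C^m$ is bounded and nonconstant, then $F^{(m)}\not\equiv0$, so $\Delta_c^mF(b)\ne0$ for some $b$ and $c$. The unit $F(b+cf_{n,\varepsilon})$ has path weight $mn|c|$. Letting $n$ grow proves the following.

**Theorem 3** *For every nonconstant $F$ allowed in Theorem 2, there is $c_F>0$ with the following property. For all large $P$, some unit of level 2, with activation $F$, bell-shaped inputs and path weight at most $P$, has norm at least $c_FP^m$.*

The bell shape of the first layer is also essential. Let $\psi$ be a continuous sigmoidal function increasing from 0 to 1, and let $F$ be continuous with $\Delta_1^2F(0)\neq0$. Then

$$F\big(\psi(x_1)+\psi(x_2)\big)\tag{4}$$

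is not an integral of sigmoidal or of bell-shaped units against any finite measure. This too is proved in appendix C.

### 3.4 Relationship between Smoothness of Activations and Input Dimension

We say that $F:R\to R$ *operates* on $\mathcal A_m$ if $F\circ f\in\mathcal A_m$ for every real $f\in\mathcal A_m$.

**Theorem 4**

1. *If $F\in C^m$ and $F^{(m)}$ is locally Hölder continuous, then $F$ operates on $\mathcal A_m$.*
2. *If $F$ operates on $\mathcal A_m$, then $F\in C^{m-1}$ and $F^{(m-1)}$ is locally Lipschitz.*
3. *The quantity $E(t)=\sup_m\sup\{\|F\circ f\|:f\in\mathcal A_m\text{ real},\ \|f\|\le t\}$ is finite for every $t$ if and only if $F$ extends to an entire function.*

The proof is in appendix D. For example, $\max(z,0)^k$ operates if $k>m$ and does not if $k<m$. A second layer of Gaussian units can be removed at a cost independent of $m$, whatever the bound on its weights. For logistic units with large weights, the dependence on $m$ cannot be avoided.

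## 4 Conclusion

The class on which Murata's error bound is finite is stable under products and under smooth composition. A multi-layered network with a bell-shaped first layer is therefore a three-layered integral. In fixed dimension and depth, the worst-case cost of this reduction has exact order $P^m$.

We have not determined the best dependence of the constant on $m$ and $L$, nor closed the endpoint gap between parts 1 and 2 of Theorem 4. Our lower bound concerns the total weight, and we do not claim that the number of units in the Corollary is optimal.

# Appendix

## A Proofs of Lemmas 1 and 2

**Lemma 1.** Call the supremum $S$. Fubini's theorem gives $S\le\|f\|$. Conversely, let $S<\infty$. The function $\mathcal Rg$ is continuous, is $O(1/|a|)$ uniformly in $b$, and tends to 0 as $|b|\to\infty$ with $a$ bounded. Thus $\mathcal Rg\mapsto\int fg$ is a well-defined functional of norm $S$ on a subspace of the continuous functions vanishing at infinity. The Hahn–Banach and Riesz theorems represent it by a measure $\nu$ of total variation $S$. Then (1) holds in the sense of distributions, and hence everywhere by continuity. ∎

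**Lemma 2.** If $C_T<\infty$, the inversion theorem and dominated convergence give (1) with $d\nu=T\,da\,db$. Hence $\|f\|\le C_T$.

The kernel $\phi_d$ is the $(m+1)$-th derivative of a Schwartz function. Integrating by parts in the direction of $a$ when $|a|\ge1$, we get

$$\int|T(a,b)|\,db\le C\min(1,|a|^{-m-1})\sum_{|\beta|\le m+1}\|\partial^\beta f\|_{L^1}.\tag{5}$$

This is integrable in $a$, which proves the last inequality of the lemma.

To prove $C_T\le C\|f\|$, take $h\in C_c^\infty(R^{m+1})$ with $|h|\le1$, and put

$$g(x)=\int h(a,b)\phi_d(a\cdot x-b)\,da\,db=\frac1{2\pi}\int\hat\phi_d(\xi)\hat h(-\xi x,\xi)\,d\xi.$$

This is a Schwartz function, and $|\int Th|=|\int fg|\le\|f\|\sup|\mathcal Rg|$. It suffices to bound $\mathcal Rg(a_0,b_0)$ uniformly, and by continuity we may assume $a_0\ne0$.

For invertible $A$, the function $|\det A|\,g(Ax+x_0)$ has the same form as $g$, with another $h$ bounded by 1. We may therefore assume $a_0\cdot x-b_0=x_1$. Fourier inversion in the other variables gives

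$$\int g(x_1,x')\,dx'=\iint h(\lambda e_1,b)\,\phi_1(\lambda x_1-b)\,d\lambda\,db,\qquad\hat\phi_1=(2\pi/|\xi|)^{m-1}\hat\phi_d.$$

So $|\mathcal Rg(a_0,b_0)|$ is at most the absolute integral of the one-dimensional transform of $\phi$ with kernel $\phi_1$. This is finite by the argument for (5). ∎

## B Proof of the Composition Theorem

In this appendix the norm is taken with respect to $\omega$. We use

$$|\omega^{(k)}|\le C_k\omega,\qquad\omega(z+y)\le e^{|y|}\omega(z),\qquad\int_{|z|}^\infty\omega\le2\omega(z).\tag{6}$$

### B.1 A Statement Suited to Induction

A *scheme* is a finite rooted tree of height at most $L$, whose nodes are *gates* and *leaves*. The root is a gate and lies at the top. Leaves have no children. Each node $u$ has a weight $p_u\in(0,1]$, and the root has weight 1. Each leaf $i$ has a label $\kappa(i)\in\{1,\dots,n\}$, and each label is used between 1 and $M$ times.

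For a leaf $i$ below a gate $v$, let $p(v,i)$ be the product of the weights on the path from $v$ to $i$, excluding $v$. The scheme has *mass at most $P$* if $\sum_ip(v,i)\le P$ for every gate $v$.

A gate $v$ *carries* a variable $r_v\in[0,\infty)$. A leaf $i$ carries the variable $z_{\kappa(i)}\in R\cup\{\infty\}$. Here $+\infty$ and $-\infty$ are identified, which is where the bell shape is used. Put

$$w_v=p_ve^{-r_v},\qquad w_i=p_i\,\omega(z_{\kappa(i)}).$$

All these numbers lie in $[0,1]$.

For a list $S$ of nodes, let $[S]$ be the set consisting of the root, the nodes of $S$ and their ancestors. For a list $\zeta$ of variables, repetitions allowed, define

$$W(S)=\prod_{u\in[S]}w_u,\qquad W[\zeta]=\sum_{S\text{ carrying }\zeta}W(S).$$

The sum is over all ways to choose, for each entry of $\zeta$, a node carrying it. We write $\partial_\zeta$ for the corresponding partial derivative and $|\zeta|$ for its order.

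Let $U=(U_\tau(z,r))$ be a jointly measurable family of functions, indexed by a $\sigma$-finite measure space. Write $\langle U\rangle=\int|U_\tau|\,d\tau$. We call $U$ *$K$-controlled* if each $U_\tau$ has continuous derivatives up to order $K$, extending continuously to the points where some $z_k=\infty$, and

$$\langle\partial_\zeta U\rangle\le W[\zeta]\qquad(0\le|\zeta|\le K).\tag{7}$$

**Proposition** *Let $U$ be $5m$-controlled on a scheme of mass at most $P$, where $P\ge1$. For every affine map $\ell:R^m\to R^n$,*

$$\int\|U_\tau(\ell(\cdot),0)\|\,d\tau\le C(m,L,M)\,P^m.$$

### B.2 Deduction of Theorem 2

It suffices to treat one unit of level at least 2. By discretizing its measure, each unit of level 1 is a pointwise limit of finite real combinations of $\omega$-units, with total weight bounded by a constant. Substituting these combinations multiplies $P$ by at most a constant. By Lemma 1, we may thus assume that all units of level 1 have the form $\omega(\ell_i(x))$.

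Unfold the network into a tree and discard connections of weight zero. Replace each child with weight $\theta$ by $\lceil|\theta|\rceil$ copies with weight $\theta/\lceil|\theta|\rceil$. The absolute values of the weights define a scheme of mass at most $P$. Give each leaf its own label, so that $M=1$. Set

$$N_i=\omega(z_i),\qquad N_v=e^{-r_v}F_v\Big(\sum_{u\text{ child of }v}\pm p_uN_u+b_v\Big).$$

We claim that $p_u|\partial_\zeta N_u|$, for $|\zeta|\le5m$, is at most a constant times the product of the $w$'s over $u$ and the paths from $u$ to the nodes carrying $\zeta$. For leaves this follows from (6).

At a gate $v$, a derivative in $r_v$ only changes the sign. For the other variables, the chain rule gives boundedly many terms

$$e^{-r_v}F_v^{(t)}\prod_{l=1}^t\partial_{\zeta^l}\Big(\sum_u\pm p_uN_u\Big),$$

where the lists $\zeta^l$ are nonempty. At most one child contributes to each factor, since different subtrees have different variables. Apply the claim to these children and drop repeated factors $w\le1$. This proves the claim by induction on the height.

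At the root, the claim says that a constant multiple of the function is $5m$-controlled. Its value at $(\ell(x),0)$ is the given unit, so the Proposition gives (3). ∎

### B.3 Proof of the Proposition

We use induction on $m$. For $m=0$ the functions are constants, and (7) with the empty list gives the bound 1. Let $m\ge1$. All constants below depend only on $m,L,M$.

We shall insert the variables in order of decreasing width, as in Meyer's telescoping argument [11]. At the same time we damp each gate wherever its input varies too quickly for the current width.

**Step 1. Preparation.** Freeze each $z_k$ for which $\ell_k$ is constant, and remove its leaves. After a rotation, all remaining slopes $\alpha_k=\partial\ell_k/\partial x_1$ are nonzero. Order the labels so that the widths $s_k=1/|\alpha_k|$ satisfy $s_1\ge\dots\ge s_n$. Put $s_0=\infty$ and $s_{n+1}=0$.

For each leaf $i$ and each gate $v$ above it, attach to $v$ a *new leaf* with label $\kappa(i)$ and weight $p(v,i)$. The height is unchanged. The mass and the multiplicity of labels grow by a factor at most $L+1$, and $U$ remains controlled. From now on we use the enlarged scheme.

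Let $q_{vk}\le M$ be the total weight of the new leaves of $v$ with label $k$. For each $k$ it is nonzero for at most $LM$ gates. By construction,

$$\sum_{i\text{ below }v,\ \kappa(i)=k}p(v,i)\le(L+1)q_{vk}.\tag{8}$$

Let $U^j$ be $U$ with $z_k=\infty$ for all $k>j$. It is again controlled. For finite $s$ with $0\le s\le s_j$, define

$$g_v^j=\sum_{k\le j}\frac{q_{vk}\,\omega(z_k)}{s_k},\qquad D_v=s\,g_v^j,\qquad V^{j,s}(z,r)=U^j\big(z,(r_v+D_v^2)_v\big).$$

For this pair $(j,s)$, put

$$W_h(S)=W(S)\prod_{\text{gates }v\in[S]}(1+D_v)^{-h},$$

and define $W_h[\zeta]$ by summation as before.

**Step 2. Two estimates.** The first estimate is

$$\langle\partial_\zeta V^{j,s}\rangle\le C\,W_6[\zeta]\qquad(|\zeta|\le5m).\tag{9}$$

By the chain rule, $\partial_\zeta V^{j,s}$ is a sum of boundedly many nonzero terms

$$\big(\partial_{\zeta'}\partial_{r_{v_1}}\cdots\partial_{r_{v_t}}U^j\big)(z,r+D^2)\ \prod_{l=1}^t\partial_{\zeta^l}(D_{v_l}^2),$$

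where $\zeta$ is split into $\zeta'$ and nonempty lists $\zeta^l$ of $z$-variables. Since $s/s_k\le1$ for $k\le j$, (6) gives

$$|\partial_{\zeta^l}(D_v^2)|\le C(1+D_v)\prod q_{vk}\,\omega(z_k),$$

with the product over the distinct $z_k$ in $\zeta^l$. Each factor $q_{vk}\omega(z_k)$ is the sum of $w_i$ over the new leaves of $v$ with label $k$.

By (7), the derivative of $U^j$ is bounded, after integration in $\tau$, by a sum of terms $W(S)\prod_{v\in[S]}e^{-D_v^2}$. Here $S$ consists of nodes carrying $\zeta'$ together with $v_1,\dots,v_t$.

Expand the products, and replace each $v_l$ in $S$ by the chosen new leaves of $v_l$. The resulting list $S'$ carries $\zeta$, and $[S']$ is $[S]$ together with these leaves. The Gaussian factors absorb all powers of $1+D_v$. So each term is at most $CW_6(S')$, which proves (9).

For the second estimate, suppose $|\delta_k|\le s/s_k$ for $k\le j$ and $\delta_k=0$ for $k>j$. Then

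$$\sum_k|\delta_k|\,W_h[\zeta,z_k]\le C\,W_{h-1}[\zeta]\qquad(h\ge1,\ |\zeta|\le5m+1).\tag{10}$$

To see this, fix $S$ carrying $\zeta$, and sum $|\delta_{\kappa(i)}|W_h(S,i)$ over all leaves $i$. Each leaf in $[S]$ contributes at most $W_h(S)$. Group the other leaves by the lowest gate $v\in[S]$ above them. By (8), the group of $v$ contributes at most

$$(L+1)D_vW_h(S)\le(L+1)W_{h-1}(S).$$

Since $[S]$ has boundedly many nodes, (10) follows.

**Step 3. Decomposition.** We have $V^{n,0}=U$ and $V^{0,s}=U^0$. Hence

$$U=U^0+\sum_{k=1}^nJ_k-\sum_{j=1}^n\int_{s_{j+1}}^{s_j}\partial_sV^{j,s}\,ds,\qquad J_k=V^{k,s_k}-V^{k-1,s_k}.$$

Here $\partial_sV^{j,s}=2s\sum_v(g_v^j)^2\partial_{r_v}V^{j,s}$. In the square $(g_v^j)^2$ we assign each pair of labels to the narrower one, a choice that avoids a logarithmic loss. Thus

$$(g_v^j)^2=\sum_{k\le j}s_k^{-2}q_{vk}\,\omega(z_k)A_{vk},\qquad A_{vk}=s_k\,(g_v^k+g_v^{k-1}).$$

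Substituting $s=\sigma s_k$ in the terms with label $k$, we obtain

$$U=U^0+\sum_kJ_k+\sum_k\int_0^1\sigma\,Q_{k,\sigma}\,d\sigma,\tag{11}$$

$$Q_{k,\sigma}=-2\sum_vq_{vk}\,\omega(z_k)A_{vk}\,\partial_{r_v}V^{j,s}.$$

For $Q_{k,\sigma}$, we have $s=\sigma s_k$, and $j\ge k$ is determined by $s_{j+1}<s\le s_j$. For $J_k$ we use $\sigma=1$ and $(j,s)=(k,s_k)$.

Let $|\zeta|\le5m-1$. We claim that

$$\langle\partial_\zeta J_k\rangle\le C\,W_6[\zeta,z_k].\tag{12}$$

Observe that $J_k=V^{k,s_k}-V^{k,s_k}|_{z_k=\infty}$. If $z_k$ occurs in $\zeta$, use (9) and $W_6[\zeta]\le W_6[\zeta,z_k]$. Otherwise, integrate the bound (9) for the list $(\zeta,z_k)$ from $z_k$ to $+\infty$ if $z_k\ge0$, and to $-\infty$ if $z_k<0$. Each $D_v$ varies by at most $M$ along the way, so (6) gives (12).

Next consider $Q_{k,\sigma}$. Since $s_k/s_l\le1$ for $l\le k$, every list $\zeta'$ of at most $5m$ $z$-variables satisfies

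$$\big|\partial_{\zeta'}\big(q_{vk}\,\omega(z_k)A_{vk}\big)\big|\le C(1+A_{vk})\prod q_{vl}\,\omega(z_l),$$

with the product over the distinct $z_l$ in $(\zeta',z_k)$. Use Leibniz's rule and (9), and read these factors as new leaves of $v$. We find that $\partial_\zeta$ of the $v$-th term of $Q_{k,\sigma}$ is bounded, after integration in $\tau$, by

$$C(1+A_{vk})\,W_6[\zeta,z_k,r_v].\tag{13}$$

In both cases put $\delta_l=\sigma\alpha_l/\alpha_k$ for $l\le j$ and $\delta_l=0$ for $l>j$, and let $\partial_\delta=\sum_l\delta_l\partial_{z_l}$. For $l\le j$ we have $|\delta_l|=s/s_l\le1$. Apply (10) up to four times to (12) and (13). Note that

$$W_2[\zeta,z_k,r_v]\le(1+D_v)^{-2}W[\zeta,z_k],\qquad\sigma A_{vk}\le2D_v.$$

For $0\le t\le4$ and $|\zeta|\le5(m-1)$, we conclude that

$$\begin{aligned}\langle\partial_\zeta\partial_\delta^tJ_k\rangle&\le C\,W[\zeta,z_k],\\ \langle\partial_\zeta\partial_\delta^tQ_{k,\sigma}\rangle&\le C\,W[\zeta,z_k]\sum_{v:\,q_{vk}\ne0}\frac{1+A_{vk}}{(1+\sigma A_{vk})^2}.\end{aligned}\tag{14}$$

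By (6), the right sides change by at most a constant factor when $z$ is replaced by $z+y\delta$ with $|y|\le1$. Moreover, $A_{vk}$ does not depend on $\sigma$, and

$$\int_0^1\frac{1+A}{(1+\sigma A)^2}\,d\sigma=1\qquad(A\ge0).\tag{15}$$

**Step 4. Restriction to hyperplanes.** Choose $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$, and $\tilde\chi\in C_c^\infty(-\pi,\pi)$ equal to 1 on $[-1,1]$. For integers $\beta$ define

$$\tilde Q_{k,\sigma,\beta}(z,r)=\frac{1+\beta^2}{2\pi}\int\chi(y)\,Q_{k,\sigma}(z+y\delta,r)\,e^{-\mathrm i\beta y}\,dy.$$

Integrate by parts four times when $\beta\ne0$, and use (14) and (15). This gives

$$\int_0^1\sum_\beta\langle\partial_\zeta\tilde Q_{k,\sigma,\beta}\rangle\,d\sigma\le C\,W[\zeta,z_k]\qquad(|\zeta|\le5(m-1)).\tag{16}$$

Write $x'=(x_2,\dots,x_m)$. Let $\ell^{k,\eta}(x')$ be the restriction of $\ell$ to the hyperplane $\ell_k=\eta$, parametrized by $x'$. With $y=(\ell_k(x)-\eta)/\sigma$, we have

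$$\int\chi(y)\,d\eta=\sigma,\qquad\ell_l(x)=\ell_l^{k,\eta}(x')+y\delta_l\quad(l\le j).$$

The function $Q_{k,\sigma}$ does not depend on $z_l$ for $l>j$. Expansion in a Fourier series in $y$ therefore gives

$$\sigma\,Q_{k,\sigma}(\ell(x),0)=\int_R\sum_\beta\frac{\tilde\chi(y)e^{\mathrm i\beta y}}{1+\beta^2}\ \tilde Q_{k,\sigma,\beta}\big(\ell^{k,\eta}(x'),0\big)\,d\eta.\tag{17}$$

The first factor is a ridge function of $x$. Its norm is bounded uniformly in all parameters, by (2) and Lemma 2 in one dimension.

In the second factor, $z_k$ is frozen at $\eta$. Form a new scheme by giving weight 1 to every gate above a leaf with label $k$, and then removing those leaves.

The modified gates form a set of bounded size that is closed under taking ancestors. A path from a modified gate to a leaf now has the weight that the path from the last modified gate on it had before. Paths from the other gates are unchanged. Hence the new scheme has mass at most $CP$.

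Let $W'$ refer to the new scheme, and put $\pi_k=\sum_{\kappa(i)=k}p(\mathrm{root},i)$. Factor the weights of the path to $i$ out of $W(S,i)$. For lists $\zeta$ not containing $z_k$, this gives

$$W[\zeta,z_k]\big|_{z_k=\eta}\le\pi_k\,\omega(\eta)\,W'[\zeta].$$

Now regard $\tilde Q_{k,\sigma,\beta}|_{z_k=\eta}$ as one family indexed by $(\tau,\sigma,\beta)$. By (16), it is $5(m-1)$-controlled on the new scheme after division by $C\pi_k\omega(\eta)$. The induction hypothesis yields

$$\int\!\!\int_0^1\sum_\beta\big\|\tilde Q_{k,\sigma,\beta}(\ell^{k,\eta}(\cdot),0)\big\|\,d\sigma\,d\tau\le C\pi_k\,\omega(\eta)P^{m-1}.$$

By (17) and Theorem 1, the $k$-th integral in (11) contributes at most $C\pi_kP^{m-1}\int\omega$ to $\int\|U_\tau(\ell(\cdot),0)\|\,d\tau$.

The same argument applies to $J_k$, with $\sigma=1$, no integration in $\sigma$, and the first line of (14). The term $U^0$ is constant in $x$ and contributes at most 1. Since $\sum_k\pi_k\le(L+1)P$, the total is at most $CP^m$. ∎

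## C Lower Bounds

**Proof of Lemma 3.** Take $\gamma\in C_c(R)$ with $\int\gamma=0$ and $\int|\gamma|=2$, and let $g(y)=\prod_l\gamma(y_l)$. Then $|\mathcal Rg|\le2^m$. The function $\phi$ is Lipschitz and integrable, so integrating first in $y_l$ shows

$$|\mathcal Rg(a,b')|\le C_\gamma\min(|a_l|,|a_l|^{-1})\qquad\text{for each }l.$$

For $I=(i_1,\dots,i_m)\in\{1,\dots,n\}^m$ put

$$g_I(x)=\prod_l\varepsilon^{-i_l}\gamma\big(\varepsilon^{-i_l}(x_l-i_l)\big).$$

Then $\mathcal Rg_I(a,b')=\mathcal Rg\big((\varepsilon^{i_l}a_l)_l,\ b'-a\cdot I\big)$. For a given $a$, at most one $I$ satisfies $\varepsilon^{1/2}<\varepsilon^{i_l}|a_l|<\varepsilon^{-1/2}$ for all $l$. Therefore

$$\sup\Big|\mathcal R\sum_Ig_I\Big|\le2^m+C_\gamma n^m\varepsilon^{1/2}.$$

For small $\varepsilon$, each $g_I$ is supported in $[0,n+1]^m$. On its support, the terms of $f_{n,\varepsilon}$ with $i\ne i_l$ tend to 0 uniformly. Lemma 1 now gives

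$$\liminf_{\varepsilon\to0}\|h_\varepsilon\|\ge(n/2)^m\,\Big|\int F\Big(b+c\sum_l\phi(y_l)\Big)g(y)\,dy\Big|.$$

Let $\gamma$ approach the difference of unit point masses at 0 and at $Y$, and then let $Y\to\infty$. The integral tends to $\Delta_c^mF(b)$. ∎

**The sigmoidal example (4).** Take an odd $\gamma\in C_c(R)$ with $\int_0^\infty\gamma=1$. Its primitive is Lipschitz and $\int\gamma=0$. Hence the integral of $\gamma(y_1)\gamma(y_2)$ over a half-plane with normal $(a_1,a_2)$ is $O(\min(|a_1/a_2|,|a_2/a_1|))$. Summing a geometric series, we see that

$$G(x)=\sum_{i=1}^nY^{-2}\gamma(2^ix_1/Y)\,\gamma(2^{-i}x_2/Y)$$

has bounded integrals over all half-planes, uniformly in $n$ and $Y$.

Every nonconstant sigmoidal or bell-shaped unit is an integral of indicators of half-planes with bounded total weight, and $\int G=0$. So the integrals of $G$ against all units are uniformly bounded. But the integral of $G$ against (4) tends to $n\,\Delta_1^2F(0)$ as $Y\to\infty$. Since $n$ is arbitrary, no finite representing measure exists. ∎

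## D Proof of Theorem 4

**Part 1.** Since $f$ is bounded, we may assume that $F$ has compact support and that $F^{(m)}$ is Hölder continuous of some order $\alpha\in(0,1)$. The Littlewood–Paley decomposition gives $F=\sum_{k\ge0}F_k$, where $F_k$ is real, has spectrum in $[-2^k,2^k]$, and satisfies $\sup|F_k|\le C2^{-k(m+\alpha)}$.

By Bernstein's inequality, all derivatives of $F_k(2^{-k}\,\cdot)$ are bounded by $\sup|F_k|$. Apply Theorem 2 to this function, normalized, with input $2^kf$. We obtain

$$\|F_k\circ f\|\le C2^{-k(m+\alpha)}(1+2^k\|f\|)^m,$$

which is summable in $k$.

**Part 2.** By Lemma 2, a member of $\mathcal A_m$ can equal $x_1$ on any given ball, so $F$ is continuous. As $c\to0$, $c^{-m}\Delta_c^mF$ tends to $F^{(m)}$ in the sense of distributions.

Suppose that $F^{(m)}$ is not a bounded function on any neighbourhood of some point $b_0$. Then there are $b_k,c_k$ with

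$$|b_k-b_0|\le2^{-k},\qquad0<c_k\le2^{-k},\qquad|\Delta_{c_k}^mF(b_k)|\ge k\,2^{km}c_k^m.$$

Put $n_k=\lceil2^{-k}/c_k\rceil$. By Lemma 3, there is $\varepsilon_k$ such that every function equal to $F(b_k+c_kf_{n_k,\varepsilon_k})$ on $[0,n_k+1]^m$ has norm at least $k2^{-m-1}$.

Let $\chi_k$ be a dilate of one fixed smooth compactly supported cutoff, equal to 1 on that cube. By (2) and Theorem 1,

$$h_k=\chi_k\,(b_k-b_0+c_kf_{n_k,\varepsilon_k})$$

has norm at most $C2^{-k}$. Translate the $h_k$ so that their supports are disjoint, and let $f$ be $b_0$ plus their sum. Then $f\in\mathcal A_m$, while $\|F\circ f\|\ge k2^{-m-1}$ for every $k$. This contradiction shows that $F^{(m)}$ is locally bounded, as required.

**Part 3.** If $F$ is entire, sum its power series using $\|f^k\|\le(C_0\|f\|)^k$ from Theorem 1.

Conversely, suppose that $E(t)<\infty$ for all $t$. By part 2, $F$ is smooth. For $|b|\le t/2$ and $c=t/(2mn)$ we have $\|b+cf_{n,\varepsilon}\|\le t$. Lemma 3 gives

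$$c^{-m}|\Delta_c^mF(b)|\le E(t)\,(4m/t)^m.$$

Letting $n\to\infty$, we obtain for every $m\ge1$

$$|F^{(m)}(b)|\le E(t)\,m!\,(4e/t)^m\qquad(|b|\le t/2).$$

The Taylor series of $F$ at 0 therefore converges to $F$ for $|b|<t/(4e)$. Since $t$ is arbitrary, $F$ extends to an entire function. ∎
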